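\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\norm}[1]{\|#1\|}

\title{Frequentist calibration of martingale posteriors\\ for kernel density estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive resampling from a kernel density estimate yields credible sets for a density. We determine when they cover the true density, in any dimension. We prove a Bernstein--von Mises theorem in the supremum norm, and show that the asymptotic posterior variance equals the mean squared error of the posterior mean, \emph{squared bias included}, if and only if the posterior mean is optimally smoothed. Provided the bandwidths do not oversmooth, pointwise credible intervals have at least nominal limiting coverage at every level above $91.7\%$. No undersmoothing, bias correction or inflation is needed. For twice differentiable densities on the line, the $95\%$ interval at the optimal bandwidth has limiting coverage $95.1\%$, whatever the kernel. Over H\"older classes of given order $\beta\le2$ we obtain honest intervals and simultaneous bands of minimax width, and we locate the thresholds at which bands and $L^2$ balls cease to cover. The bandwidth must be tuned for the posterior mean: with a Gaussian kernel the textbook optimal bandwidth gives only $74\%$ coverage, and should be multiplied by $0.64$.
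\end{abstract}

\section{Introduction}\label{sec:intro}
A martingale posterior \citep{fong2023martingale} is obtained by letting a prediction rule impute the unobserved part of a population, one point at a time. Here the rule is kernel density estimation. Let $X_1,\ldots,X_n$ be independent observations with density $p$ on $\real^d$, let $K$ be a probability density, and write $K_s(u)=s^{-d}K(u/s)$. Put $Y_i=X_i$ for $i\le n$, and for $m\ge n$ draw
\begin{equation}\label{eq:scheme}
Y_{m+1}\given Y_1,\ldots,Y_m\sim f_m=K_{h_m}*\PP_m,\qquad \PP_m=\frac1m\sum_{i=1}^m\delta_{Y_i}.
\end{equation}
The martingale posterior is the law, given the data, of the limit $f$ of the densities $f_m$.

\citet{christensen2026} and \citet{hilbert2026} proved that the predictives in \eqref{eq:scheme} converge weakly almost surely when $h_m=cm^{-a}$, and \citeauthor{christensen2026} proposed the quantiles of $f(x)$ as credible intervals for $p(x)$. A later joint version \citep{hilbertetal2026} gives conditions for uniform convergence when $a<1/(2d)$, describes the posterior mean measure, and examines coverage by simulation. These results treat the data as fixed. They leave open whether the reported uncertainty reflects the actual estimation error.

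There is reason for doubt. A well-tuned density estimate has bias of the same order as its standard deviation, and for this reason ordinary bootstrap intervals need undersmoothing or bias correction \citep{hall1992}. The scheme \eqref{eq:scheme} makes no attempt to estimate a bias. The purpose of this paper is to show that it nevertheless accounts for the bias, and does so exactly when it is optimally tuned.

The mechanism is an envelope argument. Suppose that an estimator with smoothing index $k$ has risk $R(n,k)=b_k^2+s_k^2/n$, and that the index used at sample size $m$ is $k=m$. Its $m$th update has variance about $s_m^2/m^2$, so the posterior variance should be $\sum_{m>n}s_m^2/m^2$. If $k=m$ minimises $R(m,k)$, the derivative in $k$ vanishes there, and hence
\begin{equation}\label{eq:envelope}
\frac{\dd}{\dd m}R(m,m)=-\frac{s_m^2}{m^2},\qquad\text{so that}\qquad R(n,n)\approx\sum_{m>n}\frac{s_m^2}{m^2}.
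\end{equation}
The extra variance created by shrinking the bandwidth in the future thus equals the present squared bias. We turn this heuristic into a theorem, and prove the converse as well.

Earlier calibration theory for martingale posteriors has mainly concerned parameters estimable at rate $\sqrt n$ \citep{fongyiu2024,wang2026}. There, coverage depends on whether the posterior variance matches a sampling variance, and smoothing bias plays no part. The closest antecedent of \eqref{eq:envelope} that we know of is the observation of \citet{wahba1983} and \citet{nychka1988} that the average posterior variance of a well-tuned smoothing spline is close to its average squared error. For Gaussian priors it is also known that the posterior variance can exceed the sampling variance and so absorb some bias \citep{knapik2011,yang2017}. The identity proved here is pointwise and asymptotically exact, and it characterises optimal tuning. Two frequentist facts enter our conclusions. The ratio of bias to standard deviation at an optimal bandwidth is universal, which \citet{armstrong2020} use to adjust critical values. And a normal interval scaled by the root mean squared error is conservative at levels above $91.7\%$ \citep{kaplan2024}.

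Section~\ref{sec:general} treats general bandwidth sequences. It contains the Bernstein--von Mises theorem (Theorem~\ref{thm:bvm}), the equivalence between calibration and optimal smoothing (Theorem~\ref{thm:risk}), and the resulting coverage statements. In Section~\ref{sec:power} we take $h_m=cm^{-a}$, let $c$ depend on the data, and obtain explicit limits and uniform guarantees. Section~\ref{sec:example} works out the Gaussian kernel. The longer proofs are collected in the appendices.

\section{Coverage under predictive resampling}\label{sec:general}
Fix $A\ge1$, $\nu\in(0,1]$ and $0<a_0\le a_1<1/d$. Let $I\subset[-A,A]^d$ be either a single point or a closed cube. The following conditions are in force throughout.
\begin{itemize}[leftmargin=9mm]
\item[(K)] The density $K$ is Lipschitz, satisfies $K(u)=K(-u)$, and has a finite covariance matrix $\Sigma$.
\item[(H)] $A^{-1}\le h_1\le A$, and $(k/m)^{a_1}\le h_m/h_k\le(k/m)^{a_0}$ for $1\le k\le m$.
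\item[(P)] $p\le A$ and $\int|y|p(y)\,\dd y\le A$. For $x\in I$ and $y\in\real^d$, $p(x)\ge A^{-1}$ and $|p(y)-p(x)|\le A|y-x|^\nu$.
\end{itemize}
We call a sequence satisfying (H) a \emph{schedule}. The exponent $\nu$ may be arbitrarily small and is not used by the procedure. The letters $C$ and $\kappa$ denote positive constants that depend only on $d,K,I,A,\nu,a_0,a_1$ and may change from line to line. We write $\Pi$ for probability given $X_1,\ldots,X_n$. We define $f$ as the uniform limit of $f_m$ when this exists, and as zero otherwise. By Theorem~\ref{thm:bvm}, this convention does not affect our results.

\subsection{A Bernstein--von Mises theorem}
Take $Z_j\sim K$ and $N_j\sim{\rm Bernoulli}\{1/(j+1)\}$, all independent, and let $\Lambda_k$ be the density of $\sum_{j\ge k}N_jh_jZ_j$. The posterior mean, that is, the limit of $\E(f_m\given X_1,\ldots,X_n)$, is
\[
\bar f=\Lambda_n*\PP_n .
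\]
This follows from \eqref{eq:duhamel} below; see also \citet[Sect.~4]{hilbertetal2026}. Thus $\bar f$ is a kernel estimate, but in general not the estimate $f_n$ from which resampling starts. Define
\[
b_k=\Lambda_k*p-p,\qquad Q_k=\int\Lambda_k^2,\qquad v_n=\frac{Q_n}{n},\qquad V_n=\sum_{j>n}\frac{Q_j}{j(j-1)} .
\]

\begin{lem}\label{lem:Q}
We have $C^{-1}\le h_k^dQ_k\le C$ and $(1+\kappa)v_n\le V_n\le Cv_n$. For $k\le m$, $Q_k\le Q_m\le(m/k)^2Q_k$. For $x\in I$,
\[
|b_k(x)|\le Ch_k^\nu,\qquad |\Var\,\Lambda_k(x-X_1)-p(x)Q_k|\le Ch_k^\nu Q_k .
\]
\end{lem}

Let $X_{n+1},X_{n+2},\ldots$ be further independent draws from the true density, and set
\[
U_n=\bar f-\Lambda_n*p,\qquad W_n=\sum_{j>n}\xi_j,\qquad \xi_j(x)=\frac1j\{\Lambda_j(x-X_j)-\Lambda_j*p(x)\}.
\]
The estimation error is $\bar f-p=U_n+b_n$. The process $W_n$ is independent of the data, and will describe the posterior spread. We also write
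\[
\ell_n=\{2d\log(1/h_n)\}^{1/2},\qquad \rho_n=\{\log n/(nh_n^d)\}^{1/2}.
\]

\begin{lem}\label{lem:sums}
Let $S_n$ be either $U_n/\sqrt{pv_n}$ or $W_n/\sqrt{pV_n}$. The following hold uniformly in $p$ and in the schedule.
\begin{enumerate}[label=(\roman*)]
\item $|\Pr\{S_n(x)\le t\}-\Phi(t)|\le Cn^{-\kappa}$ for $x\in I$ and $t\in\real$.
\item For each fixed cube $I'\subset I$, both $\sup_{I'}S_n/\ell_n$ and $\sup_{I'}(-S_n)/\ell_n$ tend to $1$ in probability.
\item If $I$ is a cube, $\int_I(S_n^2-1)p\to0$ in probability.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:bvm}
There are events $E_n\in\sigma(X_1,\ldots,X_n)$, not depending on the schedule, with $\Pr(E_n)\ge1-C/n$ and the following property. For $n\ge C$, data in $E_n$ and any schedule, the sequences $(Y_j)_{j>n}$ and $(X_j)_{j>n}$ can be coupled so that, with $\Pi$-probability at least $1-C/n$, the $f_m$ converge uniformly and
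\begin{gather}
\norm{f-\Lambda_n*p}_\infty+\norm{\bar f-\Lambda_n*p}_\infty\le C\rho_n,\label{eq:contraction}\\
\sup_I|f-\bar f-W_n|\le Cn^{-\kappa}\sqrt{V_n}.\label{eq:coupling}
\end{gather}
In particular, on $E_n$,
\begin{equation}\label{eq:bvm}
\sup_{x\in I,\,t\in\real}\Big|\Pi\big\{f(x)-\bar f(x)\le t\sqrt{p(x)V_n}\big\}-\Phi(t)\Big|\le Cn^{-\kappa}.
\end{equation}
\end{thm}

These three results are proved in Appendix~\ref{app:proofs}. By \eqref{eq:coupling}, the imputed observations generate the same fluctuations as real future observations would. Since $E_n$ does not depend on the schedule, the schedule may be chosen after seeing the data.

\subsection{Posterior variance and mean squared error}
In view of \eqref{eq:bvm}, we call $p(x)V_n$ the asymptotic posterior variance. It exceeds the sampling variance $p(x)v_n$ by a factor bounded away from one. We now identify the excess. Fix $p$, a schedule and $x\in I$, and let
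\[
R(n,k)=\E\,\{\Lambda_k*\PP_n(x)-p(x)\}^2 .
\]
Then $R(n,n)$ is the mean squared error of the posterior mean. Taking $k>n$ smooths the same data less, and taking $k<n$ smooths them more. We say that the schedule is \emph{optimal} at $x$ if
\begin{equation}\label{eq:optimal}
\liminf_{n,k\to\infty}\frac{R(n,k)}{R(n,n)}\ge1 .
\end{equation}
We say that it \emph{does not oversmooth} at $x$ if \eqref{eq:optimal} holds when restricted to $k\ge n$.

\begin{thm}\label{thm:risk}
The schedule is optimal at $x$ if and only if
\[
\frac{p(x)V_n}{\E\,\{\bar f(x)-p(x)\}^2}\to1 .
\]
If the schedule does not oversmooth at $x$, the lower limit of this ratio is at least $1$.
\end{thm}

\begin{proof}
Put $r(n,k)=b_k(x)^2/p(x)+Q_k/n$ and $r_n=r(n,n)$. By Lemma~\ref{lem:Q}, $R(n,k)/\{p(x)r(n,k)\}\to1$ as $k\to\infty$, uniformly in $n$. We may therefore replace $R$ by $r$ in \eqref{eq:optimal}, and compare $V_n$ with $r_n$. The same lemma gives $r_n\le Cn^{-\kappa}$.

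Fix $\lambda>1$ and let $m\le k\le\lambda m$. The difference $V_m-V_k$ lies between $Q_m(1/m-1/k)$ and $Q_k(1/m-1/k)$, and $Q_k\le\lambda^2Q_m$. Hence
\begin{align}
r(m,k)&=r_k+Q_k(1/m-1/k)\le r_k+\lambda^2(V_m-V_k),\label{eq:up}\\
r(k,m)&=r_m-Q_m(1/m-1/k)\le r_m-\lambda^{-2}(V_m-V_k).\label{eq:down}
\end{align}
Let $m_0=n$ and $m_{i+1}=\lfloor\lambda m_i\rfloor$, with $n$ so large that $m_i\ge\lambda^{i/2}n$ for all $i$. The weights $w_i=(V_{m_i}-V_{m_{i+1}})/V_n$ sum to one, and $w_i\le C\lambda^{-i(1-a_1d)/2}$ by (H) and Lemma~\ref{lem:Q}. Consequently
\begin{equation}\label{eq:weights}
\sum_{i\ge0}w_i(1-\delta)^{\pm(i+1)}\to1\quad\text{as $\delta\downarrow0$, uniformly in $n$}.
\end{equation}

Suppose that the schedule does not oversmooth. There are then $\delta_n\downarrow0$ such that $(1-\delta_n)r_m\le r(m,k)$ whenever $k\ge m\ge n$. By \eqref{eq:up}, $(1-\delta_n)r_{m_i}\le r_{m_{i+1}}+\lambda^2w_iV_n$, and iteration gives
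\[
r_n\le\lambda^2V_n\sum_{i<l}w_i(1-\delta_n)^{-i-1}+(1-\delta_n)^{-l}r_{m_l}.
\]
For large $n$ the last term vanishes as $l\to\infty$, because $r_{m_l}\le C\lambda^{-l\kappa/2}$. By \eqref{eq:weights}, $\limsup r_n/V_n\le\lambda^2$. Letting $\lambda\downarrow1$ proves the last assertion of the theorem.

If the schedule is optimal, we may also assume that $(1-\delta_n)r_k\le r(k,m)$ for $k\ge m\ge n$. Now \eqref{eq:down} gives $r_{m_i}\ge(1-\delta_n)r_{m_{i+1}}+\lambda^{-2}w_iV_n$, and so $r_n\ge\lambda^{-2}V_n\sum_iw_i(1-\delta_n)^i$. Thus $\liminf r_n/V_n\ge1$ as well, and $r_n/V_n\to1$.

Conversely, suppose that $r_k/V_k\to1$. Since $V_k\ge(1+\kappa)v_k$, we get $b_k(x)^2/p(x)=r_k-v_k\sim V_k-v_k$. Therefore $r(n,k)\sim V_k+Q_k(1/n-1/k)$ as $k\to\infty$, uniformly in $n$. As $Q_j$ is nondecreasing,
\[
V_k+Q_k\Big(\frac1n-\frac1k\Big)-V_n=\sum_{n\wedge k<j\le n\vee k}\frac{|Q_k-Q_j|}{j(j-1)}\ge0 .
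\]
Together with $V_n\sim r_n$, this yields \eqref{eq:optimal}.
\end{proof}

The proof uses no expansion of the bias. The theorem is therefore not tied to a particular order of smoothness or rate of convergence.

\subsection{Credible intervals, bands and balls}
For $z>0$, let $J_n$ be the interval between the $\Phi(-z)$ and $\Phi(z)$ posterior quantiles of $f(x)$. Put $\Psi(t,w)=\Phi(w-t)-\Phi(-w-t)$.

\begin{cor}\label{cor:interval}
Let $t_n=|b_n(x)|/\sqrt{p(x)v_n}$. Uniformly in $p$ and in the schedule,
\begin{equation}\label{eq:coverage}
\Pr\{p(x)\in J_n\}=\Psi\big(t_n,z\sqrt{V_n/v_n}\big)+o(1).
\end{equation}
If the schedule does not oversmooth at $x$ and $z\ge\sqrt3$, then $\liminf_n\Pr\{p(x)\in J_n\}\ge2\Phi(z)-1$.
\end{cor}

\begin{proof}
By \eqref{eq:bvm}, the endpoints of $J_n$ are $\bar f(x)\pm\{z+o(1)\}\sqrt{p(x)V_n}$, uniformly on $E_n$. Since $V_n/v_n$ is bounded, Lemma~\ref{lem:sums}(i) applied to $U_n$ gives \eqref{eq:coverage}. Without oversmoothing, Theorem~\ref{thm:risk} gives $V_n/v_n\ge1+t_n^2-o(1)$. It remains to note that $\Psi(t,z\sqrt{1+t^2})\ge\Psi(0,z)$ for $z\ge\sqrt3$, by Lemma~\ref{lem:normal}.
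\end{proof}

Here $2\Phi(\sqrt3)-1\approx0.917$. Next let $I$ be a cube, and fix any level in $(0,1)$. The credible \emph{band} and the credible \emph{ball} are
\[
\Big\{g:\sup_I|g-\bar f|/\bar f^{1/2}\le\widehat r\Big\}\qquad\text{and}\qquad\Big\{g:\int_I(g-\bar f)^2\le\widehat s\Big\},
\]
where $\widehat r$ and $\widehat s$ are the smallest values for which the posterior probability reaches that level.

\begin{thm}\label{thm:band}
Let $\eps>0$, and define
\[
\psi_n=\frac{b_n}{\ell_n\sqrt p\,(\sqrt{V_n}-\sqrt{v_n})},\qquad \omega_n=\frac{\E\int_I(\bar f-p)^2}{V_n\int_Ip}.
\]
The following limits are uniform over densities and schedules satisfying the stated inequalities.
\begin{enumerate}[label=(\roman*)]
\item On $E_n$, $\widehat r/(\ell_n\sqrt{V_n})\to1$. The coverage of the band tends to $1$ if $\sup_I|\psi_n|\le1-\eps$. It tends to $0$ if $|\psi_n|\ge1+\eps$ throughout a fixed cube $I'\subset I$.
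\item The coverage of the ball tends to $1$ if $\omega_n\le1-\eps$, and to $0$ if $\omega_n\ge1+\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{eq:contraction} and Lemma~\ref{lem:Q}, $\sup_I|\bar f/p-1|\to0$ on $E_n$. The statement about $\widehat r$ now follows from \eqref{eq:coupling} and Lemma~\ref{lem:sums}(ii) for $W_n$. Write
\[
\frac{\bar f-p}{\ell_n\sqrt p}=\sqrt{v_n}\,\frac{U_n}{\ell_n\sqrt{pv_n}}+(\sqrt{V_n}-\sqrt{v_n})\psi_n ,
\]
and apply Lemma~\ref{lem:sums}(ii) to $U_n$. Up to an error $o_P(\sqrt{V_n})$, the supremum of the absolute value is at most $\sqrt{V_n}-\eps(\sqrt{V_n}-\sqrt{v_n})$ in the first case. In the second case the continuous function $\psi_n$ has constant sign on $I'$, and the supremum is at least $\sqrt{V_n}+\eps(\sqrt{V_n}-\sqrt{v_n})$, up to the same error. Both claims follow since $\sqrt{V_n}-\sqrt{v_n}\ge\kappa\sqrt{V_n}$.

(ii) By \eqref{eq:coupling} and Lemma~\ref{lem:sums}(iii), $\widehat s\sim V_n\int_Ip$ on $E_n$. Expand $\int_I(\bar f-p)^2=\int_IU_n^2+2\int_IU_nb_n+\int_Ib_n^2$. The first term differs from its mean by $o_P(v_n)$. By Young's inequality, $\Var\int_IU_nb_n\le An^{-1}\int_Ib_n^2=o(v_n)\int_Ib_n^2$. Hence the ratio of $\int_I(\bar f-p)^2$ to its mean tends to $1$ in probability.
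\end{proof}

\section{Power-law bandwidths and honest credible sets}\label{sec:power}
Now let $h_m=cm^{-a}$ with $0<a<1/d$. The rescaled kernel $L^{(k)}(u)=h_k^d\Lambda_k(h_ku)$ does not depend on $c$. Write $\varphi_K$ for the characteristic function of $K$.

\begin{prop}\label{prop:L}
There is a bounded continuous density $L$, with covariance matrix $\Sigma/(2a)$ and characteristic function
\[
\varphi_L(t)=\exp\Big[\int_1^\infty\{\varphi_K(s^{-a}t)-1\}\frac{\dd s}{s}\Big],
\]
such that $\int(1+|u|^2)|L^{(k)}-L|\to0$. Moreover, $v_n\sim\norm{L}_2^2/(nh_n^d)$ and $V_n/v_n\to1/(1-ad)$.
\end{prop}

\begin{proof}
The characteristic function of $L^{(k)}$ is $\prod_{j\ge k}[1+\{\varphi_K((k/j)^at)-1\}/(j+1)]$. Since $|\varphi_K(t)-1|\le C|t|^2$, its logarithm is a convergent Riemann sum for the displayed integral, up to an error $O(1/k)$. The integral equals $-t^\top\Sigma t/(4a)+o(|t|^2)$ near zero. So $L^{(k)}$ converges weakly to a law with covariance $\Sigma/(2a)$. By Lemma~\ref{lem:kernel} the $L^{(k)}$ are uniformly bounded and equicontinuous, and hence they converge pointwise to a density $L$ of that law. Their covariances $\Sigma\sum_{j\ge k}(k/j)^{2a}/(j+1)$ tend to $\Sigma/(2a)$, so Scheff\'e's lemma gives the weighted convergence. Boundedness then gives $h_k^dQ_k\to\norm{L}_2^2$. Finally, $\sum_{j>n}j^{ad}/\{j(j-1)\}\sim n^{ad-1}/(1-ad)$.
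\end{proof}

Fix $0<\beta\le2$ and $M>0$, and take $a=1/(2\beta+d)$. Let $\calP$ consist of the densities that satisfy (P) and
\begin{equation}\label{eq:holder}
|p(x+u)+p(x-u)-2p(x)|\le2M|u|^\beta,\qquad x\in I,\ u\in\real^d .
\end{equation}
Write $L_s(u)=s^{-d}L(u/s)$. If the bias has size $Bh_n^\beta$, the asymptotic risk $B^2h_n^{2\beta}+p(x)\norm{L}_2^2/(nh_n^d)$ is minimised at
\[
c=c(B)=\Big\{\frac{d\,p(x)\norm{L}_2^2}{2\beta B^2}\Big\}^{a}.
\]
The ratio of bias to standard deviation is then $t_*=\sqrt{d/(2\beta)}$, and Theorem~\ref{thm:risk} appears as the identity $1+t_*^2=1/(1-ad)$. Define
\[
\Gamma(\lambda)=\Psi\big(\lambda^{1/(2a)}t_*,\,z\sqrt{1+t_*^2}\big).
\]
This function depends on neither $K$ nor $p$. By Lemma~\ref{lem:normal}, $\Gamma(\lambda)>2\Phi(z)-1$ whenever $\lambda\le1$ and $z\ge\sqrt3$.

\begin{thm}\label{thm:honest}
Resample with $h_m=\widehat c\,m^{-1/(2\beta+d)}$, where $\widehat c=\widehat c(X_1,\ldots,X_n)$ takes values in a fixed compact subinterval of $(0,\infty)$. Let $x\in I$.
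\begin{enumerate}[label=(\roman*)]
\item Suppose that $p\in\calP$ and $s^{-\beta}|L_s*p(x)-p(x)|\to B>0$ as $s\to0$. If $\widehat c/c(B)\to\lambda$ in probability, then $\Pr\{p(x)\in J_n\}\to\Gamma(\lambda)$.
\item Let $B=M\int|u|^\beta L(u)\,\dd u$. If $\widehat c/c(B)\to1$ in probability, uniformly over $\calP$, then
\[
\liminf_{n\to\infty}\inf_{p\in\calP}\Pr\{p(x)\in J_n\}\ge\Gamma(1).
\]
\item If $I$ is a cube, then for every choice of $\widehat c$ the coverage of the band tends to $1$, uniformly over $\calP$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:honest}. In (ii), it suffices to replace $p(x)$ in $c(B)$ by a pilot kernel estimate truncated to $[A^{-1},A]$. The interval has length of order $n^{-\beta/(2\beta+d)}$, the minimax rate of estimation.

The band in (iii) is wider than this by a factor of order $\sqrt{\log n}$. To reach the minimax supremum-norm rate $(\log n/n)^{\beta/(2\beta+d)}$, take $h_m=c(\log n/m)^a$ for $m\ge n$. For large $n$ this extends to a schedule with $a_0<a<a_1$, by a power law on $m\le n$. By \eqref{eq:holder}, $\sup_I|\psi_n|\le CMc^{1/(2a)}$ on $\calP$ for large $n$. For small $c$, Theorem~\ref{thm:band}(i) therefore gives a band of minimax width whose coverage tends to $1$ uniformly over $\calP$. By \eqref{eq:contraction}, the posterior contracts at the same rate in the supremum norm on $I$.

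Suppose finally that $p$ has bounded continuous second derivatives. Taylor expansion shows that (i) applies with $\beta=2$ and $B=|{\rm tr}\{\Sigma\nabla^2p(x)\}|/(4a)$, wherever this is nonzero. If it is not identically zero on the cube $I$, and $c$ is $\lambda$ times the constant that minimises the asymptotic integrated risk of $\bar f$ on $I$, then
\[
\omega_n\to\frac{1+\lambda^{1/a}t_*^2}{1+t_*^2}.
\]
The coverage of the credible ball thus tends to $1$ for $\lambda<1$ and to $0$ for $\lambda>1$. The transition occurs exactly at the optimal bandwidth.

\section{The Gaussian kernel on the line}\label{sec:example}
Take $d=1$, $\beta=2$ and $a=1/5$, the exponent used in the examples of \citet{christensen2026}. Then $t_*=1/2$. For nominal levels $50$, $90$, $95$ and $99\%$, the limiting coverage $\Gamma(1)$ is $49.5$, $90.0$, $95.1$ and $99.1\%$, for every kernel. The $95\%$ credible interval extends $1.96\sqrt{5/4}=2.19$ sampling standard deviations to each side. This is almost the critical value $2.18$ that \citet{armstrong2020} derive by allowing explicitly for the worst-case bias. An interval of $1.96$ standard deviations would have coverage $92.1\%$.

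For the Gaussian kernel, $L$ has standard deviation $\sqrt{5/2}=1.58$, close to the factor $1.5$ found empirically by \citeauthor{christensen2026}. Numerical integration of $\varphi_L^2$ gives $\norm{L}_2^2\approx0.186$, against $\norm{K}_2^2\approx0.282$. If $c_K$ is the usual optimal constant for the estimate $f_n$, then
\[
\frac{c(B)}{c_K}=\Big(\frac{4\norm{L}_2^2}{25\norm{K}_2^2}\Big)^{1/5}\approx0.64 .
\]
Resampling with $c_K$ therefore corresponds to $\lambda\approx1.57$, which oversmooths. At nominal level $95\%$ the limits are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$\lambda$ & $\downarrow0$ & $0.8$ & $1$ & $1.2$ & $1.57$\\\hline
$\Gamma(\lambda)$ & $0.972$ & $0.965$ & $0.951$ & $0.918$ & $0.74$
\end{tabular}
\end{center}
By Theorem~\ref{thm:honest}(i), multiplying a consistent estimate of $c_K$ by the factor above both minimises the asymptotic risk of the posterior mean and restores the nominal coverage.

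We end with the limits of these results. The uniform guarantee in Theorem~\ref{thm:honest}(ii) requires $\beta$ and $M$ to be given, and some such knowledge is unavoidable \citep{low1997}. The restriction $\beta\le2$ comes from the positivity of $K$. The schedule may depend on the observed data, but we do not treat bandwidths that are re-selected from the imputed data.

\appendix
\section{Remaining proofs}\label{app:proofs}
Fix $\gamma\in(0,1]$ such that $\chi=a_1(d+\gamma)<1$. By (H), $h_j^{-d-\gamma}\le h_k^{-d-\gamma}(j/k)^\chi$ for $j\ge k$, and in particular $h_j^{-d-\gamma}\le Cj^\chi$. A \emph{block} is a set of indices $k<j\le2k$ with $k=2^in$, $i\ge0$, and $\sum_k$ denotes a sum over these values of $k$. From (H),
\begin{equation}\label{eq:blocks}
\sum_k\rho_k\le\sum_k\rho_k(h_n/h_k)^{\gamma/2}\le C\rho_n\le Cn^{-\kappa},\qquad \frac1k\le C\rho_k^2\le C\rho_k .
\end{equation}

\subsection{Kernel bounds and proof of Lemma~\ref{lem:Q}}

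\begin{lem}\label{lem:decay}
Let $g$ be a probability density with $\int|u|^2g\le C$ and $|g(u)-g(u')|\le H|u-u'|^\gamma$, where $H\ge1$. Then, for $0<s\le t$,
\[
g(u)\le CH(1+|u|)^{-\gamma/d},\qquad |g(u/s)-g(u/t)|\le CH\{(t-s)/s\}^{\gamma/(d+1)} .
\]
\end{lem}

\begin{proof}
Averaging over a ball gives $g(u)\le Hr^\gamma+Cr^{-d}\int_{|y-u|\le r}g$. If $|u|<2$, take $r=1$. Otherwise take $r=|u|^{-1/d}$ and use Chebyshev's inequality. This proves the first bound. The difference in the second is at most $H\{|u|(t-s)/(st)\}^\gamma$, and also at most $CH(|u|/t)^{-\gamma/d}$. Take the geometric mean with weights $1/(d+1)$ and $d/(d+1)$.
\end{proof}

A Lipschitz density is bounded, and hence $\gamma$-H\"older, so the lemma applies to $K$. For $k\le m<\infty$, let $T_{k,m}$ be the law of $\sum_{j=k}^{m-1}N_jh_jZ_j$. Put $\Lambda_{k,m}=T_{k,m}*K_{h_m}$ and $\Lambda_{k,\infty}=\Lambda_k$. The probability that $N_k=\cdots=N_{j-1}=0$ is $k/j$. Conditioning on the first nonzero $N_j$ therefore gives
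\begin{equation}\label{eq:mixture}
\Lambda_{k,m}=\sum_{j=k}^m\pi_j\,K_{h_j}*\mu_j,\qquad\text{where}\quad\sum_{j=k}^m\pi_j(j/k)^\chi\le C .
\end{equation}
Here the $\mu_j$ are probability measures, $\pi_j=k/\{j(j+1)\}$ for $j<m$, and $\pi_m=k/m$. The term $j=m$ is absent when $m=\infty$.

\begin{lem}\label{lem:kernel}
For $k\le m\le\infty$, with $h_\infty=0$,
\begin{gather*}
\norm{\Lambda_{k,m}}_\infty\le Ch_k^{-d},\qquad |\Lambda_{k,m}(u)-\Lambda_{k,m}(u')|\le Ch_k^{-d-\gamma}|u-u'|^\gamma,\\
\int|u|^2\Lambda_{k,m}(u)\,\dd u\le Ch_k^2,\qquad \norm{\Lambda_{k,m}-\Lambda_k}_\infty\le Ch_k^{-d-\gamma}h_m^\gamma .
\end{gather*}
\end{lem}

\begin{proof}
The function $K_s$ is bounded by $Cs^{-d}$ and has H\"older constant $Cs^{-d-\gamma}$. Convolution with $\mu_j$ preserves both bounds, so \eqref{eq:mixture} gives the first line. The second moment is at most $C\{h_m^2+\sum_{j\ge k}h_j^2/(j+1)\}\le Ch_k^2$. Finally, $\Lambda_{k,m}*\Lambda_m=\Lambda_k*K_{h_m}$ for finite $m$. By the bounds already proved, the two sides are uniformly within $Ch_k^{-d-\gamma}h_m^\gamma$ of $\Lambda_{k,m}$ and $\Lambda_k$, respectively.
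\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
We have $Q_k\le\norm{\Lambda_k}_\infty\le Ch_k^{-d}$. At least half the mass of $\Lambda_k$ lies in a ball of radius $Ch_k$, so the Cauchy--Schwarz inequality gives $Q_k\ge C^{-1}h_k^{-d}$. Since $\Lambda_k=T_{k,m}*\Lambda_m$, Young's inequality gives $Q_k\le Q_m$. Since $T_{k,m}$ has mass $k/m$ at the origin, $\Lambda_k\ge(k/m)\Lambda_m$, and so $Q_m\le(m/k)^2Q_k$.

Next, $V_n\le Ch_n^{-d}\sum_{j>n}j^{-2}(j/n)^{a_1d}\le Cv_n$. In the other direction, $\sum_{j>n}1/\{j(j-1)\}=1/n$, while $Q_j\ge Q_n$ for $j>n$ and $Q_j\ge2Q_n$ for $j>Cn$. Hence $V_n\ge(1+\kappa)v_n$.

Lastly, $\int\Lambda_k(u)|p(x-u)-p(x)|\,\dd u\le Ch_k^\nu$ by (P). This bounds $b_k(x)$, and shows that $|\E\,\Lambda_k(x-X_1)^2-p(x)Q_k|\le Ch_k^{\nu-d}$. The squared mean is at most $A^2\le Ch_k^{\nu-d}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sums}}
We use the inequality of \citet{freedman1975}. If martingale differences $D_j$ satisfy $|D_j|\le u$, and their conditional variances sum to at most $\sigma^2$, then
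\begin{equation}\label{eq:freedman}
\Pr\Big(\sup_l\Big|\sum_{j\le l}D_j\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2uy}\Big).
\end{equation}

\begin{lem}\label{lem:max}
Let $k\ge2$, $q\ge1$ and $T\subset\{t\in\real^{d'}:|t|\le k^q\}$. Suppose that $D_1(t),\ldots,D_k(t)$ are as in \eqref{eq:freedman} for each $t\in T$, and that $|D_j(t)-D_j(t')|\le k^q|t-t'|^{1/q}$. Then, with probability at least $1-k^{-q}$,
\[
\max_{l\le k}\sup_{t\in T}\Big|\sum_{j\le l}D_j(t)\Big|\le C_{q,d'}\big(\sigma\sqrt{\log k}+u\log k+1/k\big).
\]
\end{lem}

\begin{proof}
Choose a $k^{-q(q+2)}$-net in $T$ whose size is polynomial in $k$. Moving to the nearest point of the net changes each partial sum by at most $1/k$. On the net, use \eqref{eq:freedman} and a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
We treat $W_n$. The same argument applies to $U_n$, which is a single block of $n$ terms with kernel $\Lambda_n$.

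On a block, the $\xi_j$ satisfy Lemma~\ref{lem:max} with $T=I$ and $u,\sigma^2\le C/(kh_k^d)$. Their partial sums are thus at most $C\rho_k$, except with probability $1/k$. By \eqref{eq:blocks} and the Borel--Cantelli lemma, $W_n$ converges uniformly on $I$ almost surely. The summands of $S_n$ are independent, centred and bounded by $\delta_n=C(nh_n^d)^{-1/2}\le Cn^{-\kappa}$. By Lemma~\ref{lem:Q}, $\Var\,S_n(x)=1+O(n^{-\kappa})$. The Berry--Esseen theorem gives (i).

For any $y$, one of $|x-y|$ and $|x'-y|$ is at least $|x-x'|/2$. Lemma~\ref{lem:kernel} and Chebyshev's inequality therefore give $\int\Lambda_j(x-y)\Lambda_j(x'-y)p(y)\,\dd y\le Ch_j^{2-d}/|x-x'|^2$. Summing over $j$, we find
\begin{equation}\label{eq:cov}
|\Cov\{S_n(x),S_n(x')\}|\le C\{h_n^2/|x-x'|^2+h_n^d\}.
\end{equation}
The fourth cumulants of $S_n$ are $O(\delta_n^2)$, so $\Cov\{S_n(x)^2,S_n(x')^2\}=2\Cov\{S_n(x),S_n(x')\}^2+O(\delta_n^2)$. Bounded convergence shows that $\Var\int_IS_n^2p\to0$, which proves (iii).

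For (ii), fix $\eta\in(0,1)$ and note that $\ell_n^2\asymp\log n$ and $\rho_n\asymp\ell_n\sqrt{V_n}$. Take an $h_n^{1+\eta}$-net in $I$ with at most $Ch_n^{-d(1+\eta)}$ points. By \eqref{eq:freedman}, the maximum of $|S_n|$ on the net is at most $\sqrt{1+2\eta}\,\ell_n$ with probability tending to one. If $|x-x'|\le h_n^{1+\eta}$, then
\[
\int\{\Lambda_j(x-y)-\Lambda_j(x'-y)\}^2p(y)\,\dd y\le Ch_j^{-d-\gamma}h_n^{(1+\eta)\gamma}.
\]
Apply Lemma~\ref{lem:max} on each block to $\xi_j(x)-\xi_j(x')$, indexed by such pairs. Except with probability $C/n$, all the increments $|W_n(x)-W_n(x')|$ are at most
\[
C\sum_k\big\{h_n^{\eta\gamma/2}\rho_k(h_n/h_k)^{\gamma/2}+\rho_k^2\big\}=o(\rho_n).
\]
Also $p(x)/p(x')\to1$ uniformly over these pairs. As $\eta$ is arbitrary, $\sup_I|S_n|\le\{1+o_P(1)\}\ell_n$.

For the lower bound, choose $G\asymp h_n^{-d(1-\eta)}$ points of $I'$ at mutual distances at least $h_n^{1-\eta}$. Truncate the series at the end $N$ of a block, with $n^2\le N<2n^2$. The discarded part of $W_n$ has supremum $O_P(\rho_N)=o_P(\sqrt{V_n})$ and variance $o(V_n)$.

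We use the following case of Proposition~2.1 in \citet{cck2017}. Consider a sum of $N$ independent centred vectors in $\real^G$ with coordinates bounded by $\delta$, and suppose that each coordinate of the sum has variance in $[1/2,2]$. Then its largest coordinate is within Kolmogorov distance $C\{\delta^2\log^7(NG)\}^{1/6}$ of the largest coordinate of the centred Gaussian vector with the same covariance.

With $\delta=\delta_n$, this distance tends to zero. The Gaussian coordinates have variances tending to one, and by \eqref{eq:cov} their correlations are at most some $\eps_n\downarrow0$. By Slepian's inequality, their standardised maximum stochastically dominates $\sqrt{1-\eps_n}\max_{1\le i\le G}\zeta_i+\sqrt{\eps_n}\,\zeta_0$, where the $\zeta_i$ are independent standard normals. This variable is $\{1+o_P(1)\}\sqrt{1-\eta}\,\ell_n$. The same reasoning applies to $-S_n$, and (ii) follows.
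\end{proof}

\subsection{Proof of Theorem~\ref{thm:bvm}}
\emph{Step 1: the data.} Let $E_n$ be the event that $\max_{i\le n}|X_i|\le n^2$ and
\begin{equation}\label{eq:data}
\norm{K_s*(\PP_n-p)}_\infty\le C\Big\{\Big(\frac{\log n}{ns^d}\Big)^{1/2}+\frac{\log n}{ns^d}\Big\}\quad\text{for all } s\in[n^{-2/\gamma},A].
\end{equation}
The first condition fails with probability at most $A/n$. When it holds, Lemma~\ref{lem:decay} and (P) show that $K_s*\PP_n(x)$ and $K_s*p(x)$ are at most $Cs^{-d}|x|^{-\gamma/d}$ for $|x|\ge2n^2$. This is at most $C/n$ for $|x|>n^q$, if $q$ is a large constant. For $|x|\le n^q$, divide the range of $s$ into $O(\log n)$ dyadic intervals. On each, apply Lemma~\ref{lem:max} to $n^{-1}\{K_s(x-X_j)-K_s*p(x)\}$, indexed by $(x,s)$, with $u,\sigma^2\le C/(ns^d)$. Lemma~\ref{lem:decay} supplies the H\"older condition in $s$. Hence $\Pr(E_n)\ge1-C/n$.

From now on, fix data in $E_n$ and a schedule. For $j\ge n$ we have $\norm{K_{h_j}*(\PP_n-p)}_\infty\le C\rho_n(j/n)^\chi$. If $h_j\ge n^{-2/\gamma}$, this follows from \eqref{eq:data}. Otherwise the left side is at most $Ch_j^{-d}\le Cn^{-2}h_j^{-d-\gamma}\le Cn^{-2}j^\chi$, which suffices. By \eqref{eq:mixture},
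\begin{equation}\label{eq:initial}
\sup_{n\le m\le\infty}\norm{\Lambda_{n,m}*(\PP_n-p)}_\infty\le C\rho_n .
\end{equation}

\emph{Step 2: the resampling path.} For $j>n$ we have $\PP_j=T_{j-1,j}*\PP_{j-1}+j^{-1}(\delta_{Y_j}-f_{j-1})$. Convolve with $\Lambda_{j,m}$, use $\Lambda_{j-1,m}=T_{j-1,j}*\Lambda_{j,m}$, and sum over $n<j\le m$. This gives
\begin{equation}\label{eq:duhamel}
f_m=\Lambda_{n,m}*\PP_n+\sum_{j=n+1}^mD_{j,m},\qquad D_{j,m}(x)=\frac1j\{\Lambda_{j,m}(x-Y_j)-\Lambda_{j,m}*f_{j-1}(x)\}.
\end{equation}
Define $D_{j,\infty}$ by the same formula. For fixed $m$ and $x$, these are martingale differences under $\Pi$. Let $\tau$ be the first $m\ge n$ with $\norm{f_m}_\infty>2A$. We claim that for each block, with $\Pi$-probability at least $1-C/k$,
\begin{equation}\label{eq:blockbound}
\sup_{k<m\le\infty}\ \max_{k<l\le 2k\wedge m}\Big\|\sum_{j=k+1}^lD_{j,m}1\{j\le\tau\}\Big\|_\infty\le C\rho_k .
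\end{equation}

Each $Y_{j+1}$ can be generated by adding $h_jZ_j$ to a uniformly chosen earlier point. Thus $\max_{j\le2k}|Y_j|\le n^2+A\sum_{j<2k}|Z_j|$, which is at most $2k^2$ except with probability $C/k$. The densities $\Lambda_{j,m}$ and $\Lambda_{j,m}*K_{h_{j-1}}$ satisfy Lemma~\ref{lem:decay} with $H=Cj$. On the event just described, it follows that $|D_{j,m}(x)|\le C|x|^{-\gamma/d}$ for $|x|\ge4k^2$. For a large constant $q$, the sums in \eqref{eq:blockbound} are therefore at most $C/k$ on $|x|>k^q$.

By Lemma~\ref{lem:kernel}, $\norm{D_{j,m}-D_{j,\infty}}_\infty\le Ch_m^\gamma$. After increasing $q$, the sums with $m>k^q$ are thus within $C/k$ of those with $m=\infty$.

It remains to consider $|x|\le k^q$, with $m\le k^q$ or $m=\infty$. The event $\{j\le\tau\}$ is determined at time $j-1$, and on it $f_{j-1}\le2A$. For each such $m$, Lemma~\ref{lem:max} applies with $u,\sigma^2\le C/(kh_k^d)$. Using it with exponent $q+2$ and summing the error probabilities over $m$ proves \eqref{eq:blockbound}.

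With $\Pi$-probability at least $1-C/n$, \eqref{eq:blockbound} holds for every block. Then \eqref{eq:blocks}, \eqref{eq:initial} and \eqref{eq:duhamel} give a constant $C_1$ such that
\begin{equation}\label{eq:path}
\norm{f_m-\Lambda_{n,m}*p}_\infty\le C_1\rho_n
\end{equation}
for all finite $m$ with $n\le m\le\tau$. Take $n$ so large that $C_1\rho_n\le A$. If $\tau$ were finite, we would get $\norm{f_\tau}_\infty\le2A$, a contradiction. Hence $\tau=\infty$, and \eqref{eq:path} holds for all $m\ge n$.

Now let $m\to\infty$ in \eqref{eq:duhamel}. Each term converges uniformly by Lemma~\ref{lem:kernel}, and the block sums have the summable bound \eqref{eq:blockbound}. Therefore $f_m$ converges uniformly to
\begin{equation}\label{eq:limit}
f=\bar f+\sum_{j>n}D_{j,\infty},
\end{equation}
and \eqref{eq:contraction} holds.

\emph{Step 3: the coupling.} Given the past of both sequences, draw $(Y_j,X_j)$ from the maximal coupling of $f_{j-1}$ and $p$. Then $(Y_j)$ has the law \eqref{eq:scheme}, and the $X_j$, $j>n$, are independent with density $p$. On $\{Y_j\ne X_j\}$, the two variables have conditional subdensities $(f_{j-1}-p)_+$ and $(p-f_{j-1})_+$. The conditional variance of $D_{j,\infty}(x)-\xi_j(x)$ is consequently at most
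\begin{equation}\label{eq:condvar}
j^{-2}\int\Lambda_j(x-y)^2\,|f_{j-1}(y)-p(y)|\,\dd y .
\end{equation}
For $x\in I$, compare both $\Lambda_{n,j-1}*p(y)$ and $p(y)$ with $p(x)$. By (P) and the moment bound in Lemma~\ref{lem:kernel},
\[
\int\Lambda_j(x-y)\,|\Lambda_{n,j-1}*p(y)-p(y)|\,\dd y\le Ch_n^\nu .
\]
Let $\tau'$ be the first $m\ge n$ at which \eqref{eq:path} fails, and put $\eps_n=\rho_n+h_n^\nu$. On $\{j\le\tau'\}$, the quantity \eqref{eq:condvar} is at most $C\eps_n/(j^2h_j^d)$.

Apply Lemma~\ref{lem:max} on each block to $(D_{j,\infty}-\xi_j)1\{j\le\tau'\}$, with $T=I$, $u\le C/(kh_k^d)$ and $\sigma^2\le C\eps_n/(kh_k^d)$. By Step 2, $\tau'=\infty$ and \eqref{eq:limit} holds, except with probability $C/n$. So, with $\Pi$-probability at least $1-C/n$,
\[
\sup_I|f-\bar f-W_n|\le C\sum_k(\sqrt{\eps_n}\,\rho_k+\rho_k^2)\le C\sqrt{\eps_n}\,\rho_n\le Cn^{-\kappa}\sqrt{V_n}.
\]
This is \eqref{eq:coupling}. Combining it with Lemma~\ref{lem:sums}(i) gives \eqref{eq:bvm}. \qed

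\subsection{Proof of Theorem~\ref{thm:honest}}\label{app:honest}
We show dependence on the bandwidth constant by a superscript $c$, which ranges over a compact subinterval of $(0,\infty)$. Constants may now depend on that interval and on $M$. Note that $v_n^c=c^{-d}v_n^1$ and $V_n^c=c^{-d}V_n^1$, and that both are of order $n^{-2a\beta}$. Since $E_n$ does not depend on the schedule, we have, uniformly on $E_n$, that $J_n$ has endpoints
\[
\bar f(x)\pm\{z+o(1)\}\sqrt{p(x)V_n^{\widehat c}},
\]
and, when $I$ is a cube, that $\widehat r\sim(2ad\,V_n^{\widehat c}\log n)^{1/2}$. It remains to control $\bar f-p=U_n^{\widehat c}+b_n^{\widehat c}$.

Let $h=cn^{-a}$. By symmetry of the kernels, \eqref{eq:holder} and Proposition~\ref{prop:L}, uniformly on $I$ and over $\calP$,
\begin{equation}\label{eq:bias}
b_n^c=L_h*p-p+o(h^\beta),\qquad |L_h*p-p|\le Mh^\beta\int|u|^\beta L(u)\,\dd u .
\end{equation}
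In the same way, $|L_{sh}*p-L_h*p|\le Mh^\beta\int|u|^\beta|L_s-L|$, and this integral tends to zero as $s\to1$.

Put $\gamma'=\gamma/(d+1)$. Lemma~\ref{lem:decay}, applied to $L^{(n)}$, gives $\norm{\Lambda_n^c-\Lambda_n^{c'}}_\infty\le Cn^{ad}|c-c'|^{\gamma'}$. Hence $n^{a\beta}\{U_n^c(x)-U_n^{c'}(x)\}$ is a sum of independent centred variables for which, in the notation of \eqref{eq:freedman},
\begin{equation}\label{eq:cincr}
u\le Cn^{-a\beta}|c-c'|^{\gamma'},\qquad \sigma^2\le C|c-c'|^{\gamma'} .
\end{equation}
By Rosenthal's inequality, its $q$th absolute moment is at most $C_q|c-c'|^{q\gamma'/2}$ for $q\ge2$. Kolmogorov's criterion with $q>2/\gamma'$ shows that $c\mapsto n^{a\beta}U_n^c(x)$ is equicontinuous in probability, uniformly in $n$ and $p$.

For (i) and (ii), let $c=\lambda c(B)$, with $\lambda=1$ in (ii). We have shown that $\bar f(x)-p(x)=U_n^c(x)+b_n^c(x)+o_P(n^{-a\beta})$, uniformly over $\calP$ in case (ii). Thus \eqref{eq:coverage} holds with $t_n$ evaluated at this nonrandom $c$, and $V_n/v_n\to1+t_*^2$ by Proposition~\ref{prop:L}. By \eqref{eq:bias}, $t_n\to\lambda^{1/(2a)}t_*$ in case (i), and $\sup_{\calP}t_n\le t_*+o(1)$ in case (ii). Both assertions follow, since $\Psi(t,w)$ decreases in $t\ge0$.

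For (iii), repeat the upper bound in Lemma~\ref{lem:sums}(ii), letting $c$ run through an $n^{-\eta}$-net. This multiplies the number of net points by $O(n^\eta)$. Lemma~\ref{lem:max} bounds the spatial increments simultaneously for these $c$. Applied with index $(x,c,c')$ and the bounds \eqref{eq:cincr}, it also shows that $\sup_I|U_n^c-U_n^{c'}|=o_P(n^{-a\beta}\sqrt{\log n})$, uniformly over $|c-c'|\le n^{-\eta}$. As $\eta$ is arbitrary,
\[
\sup_c\sup_I\frac{|U_n^c|}{(2ad\,p\,v_n^c\log n)^{1/2}}\le1+o_P(1),
\]
uniformly over $\calP$. By \eqref{eq:bias}, the bias is $O(n^{-a\beta})$, which is negligible on this scale. Hence $\sup_I|\bar f-p|/\bar f^{1/2}\le\{\sqrt{1-ad}+o_P(1)\}\,\widehat r$, and (iii) follows. \qed

\section{An inequality for normal probabilities}
The threshold of $91.7\%$ is due to \citet{kaplan2024}. We give a short proof of the form used above.

\begin{lem}\label{lem:normal}
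If $z\ge\sqrt3$, then $t\mapsto\Psi(t,z\sqrt{1+t^2})$ is strictly increasing on $[0,\infty)$.
\end{lem}

\begin{proof}
Let $t>0$, $s=\sqrt{1+t^2}$ and $w=zst$. With $\phi=\Phi'$, the derivative is
\[
2\phi(zs)e^{-t^2/2}\cosh(w)\,(w/s^2-\tanh w).
\]
Put $F(w)=w(1+2w^2/3)^{-1/2}$. Since $z^2\ge3$, we have $s^4\le1+2s^2t^2\le1+2w^2/3$, and so $w/s^2\ge F(w)$. The inequality $(1+2w^2/3)^{-1/2}>1-w^2/3$ is equivalent to $F'>1-F^2$. As $F(0)=0$, integrating $({\rm artanh}\,F)'>1$ gives $F(w)>\tanh w$ while $F(w)<1$. When $F(w)\ge1$ this is trivial.
\end{proof}

\end{document}
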